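# Stable Stochastic Gradient Descent with Only One Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) with only one projection replaces each intermediate projection by a cheap correction: the gradient of one constraint, or a rank-one matrix when the domain is semidefinite. A projection, however, is also nonexpansive, which is why projected SGD can revisit its training data and remain stable. We ask whether a step that uses only such a cheap correction can be nonexpansive too. No deterministic step can, and the original one-projection algorithms can have constant excess risk after two passes over smooth convex losses. We show that two randomized steps are nonexpansive in Wasserstein distance. One uses a single constraint gradient and the other a single rank-one matrix. With either, SGD with one projection has the same stability bound as projected SGD. Its excess risk after $T$ steps on $n$ examples is $O(1/\sqrt n+\sqrt{\ln(2m)/T})$, where $m$ is the number of constraints or the size of the matrix. The logarithmic loss of accuracy is unavoidable for single-constraint corrections of this kind.

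## 1 Introduction

When the domain of a learning problem is complicated, the projection can dominate the cost of an SGD iteration. Mahdavi, Yang, Jin, Zhu and Yi [13] showed that all but one of the projections can be dropped. Their algorithms describe the domain by an inequality $g(x)\le0$, correct the iterates along $\nabla g$, and project the average at the end. If $g$ is a maximum of many constraints, the correction is the gradient of the most violated one. For the positive semidefinite (PSD) cone, it is the rank-one matrix formed from an extreme eigenvector.

This accounts for the role of projections in feasibility. They have a second role in generalization. Projections do not increase distances, so two runs of projected SGD on smooth convex losses stay close when one training example is changed. Hardt, Recht and Singer [10] deduced from this that the method generalizes over many passes. In contrast, the most violated constraint and the extreme eigenvector are discontinuous functions of the iterate. The available stability bound is then the one for nonsmooth losses [2], which needs $n^2$ iterations to guarantee excess risk $O(1/\sqrt n)$.

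Can the projections be dropped without losing their nonexpansiveness? There is a topological obstacle: a continuous correction for the PSD cone must have high rank somewhere. We avoid it by requiring only the *distribution* of the correction to vary regularly. This suffices because the two runs in a stability argument may be coupled in any way, and need not share their random bits. The main work is to construct the couplings.

The contributions are as follows.

- For $m$ smooth convex constraints, we sample one constraint from a softmax distribution and move along its gradient by an exponentially distributed length. We prove that this step is nonexpansive in Wasserstein distance.
- For an $m\times m$ linear matrix inequality, we prove the same for a random rank-one step. In both cases, one-projection SGD has the stability of projected SGD and reaches excess risk $O(1/\sqrt n)$ in $O(n\ln(2m))$ iterations.
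- We prove that randomization is necessary, and that the first correction has the best possible trade-off between regularity and accuracy. We also show that the algorithms of [13] overfit on a problem covered by our guarantee.

## 2 Related Works

The approach of [13] has been extended to optimal strongly convex rates and error bounds [16], to sampled constraints [6], and to nonconvex problems [7]. These works study optimization error. With fresh examples this is also the test error, but with reused examples it is only the training error.

Stability as a route to generalization goes back to [4]. For smooth convex losses, projected SGD with step size $\eta$ has stability $O(\eta T/n)$ [10]. Without smoothness there is an additional term $\eta\sqrt T$ [2], and it causes real overfitting [1, 14]. Amir, Koren and Livni [1] also sketch an $\eta^2T$ lower bound for full-batch descent on a quadratic plus a data-independent maximum, in exponential dimension. Our Proposition 1 adapts that mechanism, together with the codes of [8] and the memorization argument of [14]. It is included to show that the problem we solve is real. Wasserstein distances were used to study the stability of SGD in [18].

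The closest technical work is that of Carmon, Duchi, Sidford and Tian [5], who analyzed the random rank-one matrix used in Section 4.2 as a sketch of matrix multiplicative weights. They proved that its *mean* is the gradient of a smooth convex function. This does not control the sampling noise, whose distribution depends on the iterate and hence on the training set. Our Lemma 3 controls the whole distribution, and it also improves their smoothness constant from 3 to 1.

Softmax sampling of constraints appears in [9, 6]. Exponential step lengths appear in [17] for a different purpose. Lemma 2 is related in spirit to the cone construction for the Hellinger–Kantorovich distance [11], and Lemma 3 uses the standard transport of Gaussian measures by symmetric matrices [3].

## 3 Preliminaries

Let $\mathcal B$ be the Euclidean unit ball, let $g$ be convex, and let $\mathcal K=\{x\in\mathcal B:g(x)\le0\}$ be nonempty. We write $g_+=\max\{g,0\}$ and use $\Pi$ for Euclidean projection. Given i.i.d. examples $S=(\xi_1,\dots,\xi_n)$, we wish to minimize
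$$F(x)=\mathrm E_\xi f(x;\xi)$$
over $\mathcal K$. Let $x^*$ be a minimizer. The *excess risk* of $x$ is $F(x)-F(x^*)$.

Iteration $t$ uses the example $\xi_{i_t}$. The *schedule* $i_1,\dots,i_T$ is independent of $S$. Either its entries are independent and uniform on $[n]$, or it consists of *epochs*, each an arbitrary permutation of $[n]$. Let $N_i(t)$ count the uses of index $i$ before iteration $t$. In both cases,
$$\mathrm E\,N_{i_t}(t)\le (t-1)/n.\tag{1}$$

**Definition 1.** For random vectors $a,a'$, the squared Wasserstein distance $W_2^2(a,a')$ is the minimum of $\mathrm E\|a-a'\|^2$ over all couplings of their distributions.

Optimal couplings can be chosen to depend measurably on the distributions [15, Corollary 5.22].

**Definition 2.** A function $h$ is $L$-smooth if its gradient is $L$-Lipschitz on the whole space.

A convex $L$-smooth function satisfies the standard inequalities
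$$\|\nabla h(x)-\nabla h(x')\|^2\le 2L\big(h(x')-h(x)-\langle\nabla h(x),x'-x\rangle\big),\tag{2}$$
$$\|\nabla h(x)-\nabla h(x')\|^2\le L\langle\nabla h(x)-\nabla h(x'),x-x'\rangle.\tag{3}$$

With a constant step size, both algorithms of [13] start at $x_1=0$, iterate
$$x_{t+1}=\Pi_{\mathcal B}\big(x_t-\eta\nabla f(x_t;\xi_{i_t})-\eta\lambda_t\nabla g(x_t)\big),\tag{4}$$
and return $\widetilde x_T=\Pi_{\mathcal K}(\widehat x_T)$, where $\widehat x_T=\frac1T\sum_{t=1}^Tx_t$. The multiplier follows either a primal-dual rule or a smoothing rule:
$$\textbf{PD: }\ \lambda_1=0,\quad\lambda_{t+1}=[(1-\gamma\eta)\lambda_t+\eta g(x_t)]_+;\qquad\quad \textbf{ST: }\ \lambda_t=\frac{\lambda_0}{1+e^{-\lambda_0g(x_t)/\gamma}}.$$
When $g$ is a maximum of several functions, $\nabla g$ denotes the gradient of the first one that attains the maximum.

## 4 Algorithms and Main Results

We make three assumptions.

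**A1.** Each $f(\cdot;\xi)$ is convex and $L$-smooth, with $\|\nabla f(x;\xi)\|\le G_1$ on $\mathcal B$.

**A2.** The function $g$ is $G_2$-Lipschitz on $\mathcal B$.

**A3.** There is $\rho>0$ such that $\|x-\Pi_{\mathcal K}(x)\|\le g_+(x)/\rho$ on $\mathcal B$.

The last is the error bound that [13] derives from a lower bound on the boundary gradients of $g$. The following definition lists what we need from a substitute for the projection.

**Definition 3.** A family of random vectors $a(x)$, $x\in\mathcal B$, with means $\bar a(x)$, is an *$(\ell,\varepsilon)$-correction* if for all $x,x'\in\mathcal B$ and $y\in\mathcal K$,

- **(C1)** $\mathrm E\|a(x)\|^2\le2G_2^2$;
- **(C2)** $\langle\bar a(x),x-y\rangle\ge g_+(x)-\varepsilon$;
- **(C3)** $W_2^2(a(x),a(x'))\le\ell\,\langle\bar a(x)-\bar a(x'),x-x'\rangle$.

A subgradient of $g_+$ satisfies (C1) and (C2). The new requirement is (C3). Expanding the square shows that it holds exactly when the random step $x\mapsto x-(2/\ell)a(x)$ is nonexpansive in $W_2$.

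---

**Algorithm 1:** Stable SGD with one projection

1. **Input:** a step size $\eta$, a multiplier $\lambda_0$, and a correction $a(\cdot)$
2. **Initialize** $x_1=0$
3. **for** $t=1,\dots,T$ **do**
4. $\quad$ Draw $a_t$ from the distribution of $a(x_t)$, using fresh randomness
5. $\quad x_{t+1}=\Pi_{\mathcal B}\big(x_t-\eta\nabla f(x_t;\xi_{i_t})-\eta\lambda_0a_t\big)$
6. **end for**
7. **Output** $\widetilde x_T=\Pi_{\mathcal K}(\widehat x_T)$

---

**Theorem 1.** *Assume A1–A3. Run Algorithm 1 with an $(\ell,\varepsilon)$-correction, $\lambda_0\ge G_1/\rho$, and $\eta\le1/\max\{L,\lambda_0\ell\}$.*

*(a) Fix a schedule and two samples that differ only in example $i$. The two runs can be coupled so that*
$$\mathrm E\|\widetilde x_T-\widetilde x_T'\|\le2\eta G_1N_i(T).$$

*(b) The output satisfies*
$$\mathrm EF(\widetilde x_T)-F(x^*)\le\frac1{2\eta T}+\eta(G_1^2+2\lambda_0^2G_2^2)+\lambda_0\varepsilon+\frac{\eta G_1^2T}{n}.$$

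Part (a) is the bound that the argument of [10] gives for projected SGD, with the same constant. To make use of the theorem, we need cheap corrections for which $\ell\varepsilon$ is small.

### 4.1 A Correction with One Constraint Gradient

Suppose $g=\max_{1\le j\le m}g_j$, where each $g_j$ is convex and $L_2$-smooth with $\|\nabla g_j\|\le G_2$ on $\mathcal B$. Set $g_0\equiv0$ and fix $\gamma>0$. Draw $J\in\{0,\dots,m\}$ with probabilities $p_j(x)\propto e^{g_j(x)/\gamma}$. Independently draw a standard exponential variable $E$, and let
$$a(x)=E\,\nabla g_J(x).\tag{5}$$

**Theorem 2.** *The family (5) is an $(\ell,\varepsilon)$-correction with*
$$\ell=2G_2^2/\gamma+4L_2,\qquad \varepsilon=\gamma\ln(m+1).$$

**Remark 1.** The factor $E$ does not change the mean, but it is essential. Without it, and with affine constraints, moving $x$ by a small distance $h$ generally transfers probability of order $h$ between distinct points. The left side of (C3) is then of order $h$, while the right side is of order $h^2$. With $E$, probability can slide from one ray to another through the origin.

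### 4.2 A Rank-One Correction for Semidefinite Constraints

Suppose $g(x)=\lambda_{\max}(A(x))$, where $A$ is an affine map into the symmetric $m\times m$ matrices and $\|A(x)-A(x')\|_{\rm op}\le G_2\|x-x'\|$. The PSD cone is the case $A(X)=-X$. Let $\widetilde A(x)$ be $A(x)$ with a zero row and column appended, so that $\lambda_{\max}(\widetilde A(x))=g_+(x)$.

For a symmetric matrix $M$ and a standard Gaussian vector $\omega$, put
$$u(M)=\frac{e^{M/2}\omega}{\|e^{M/2}\omega\|}.$$
Draw $u=u(\widetilde A(x)/\gamma)$ and define $a(x)$ by
$$\langle a(x),v\rangle=u^\top\big(\widetilde A(v)-\widetilde A(0)\big)u\quad\text{for all }v.\tag{6}$$
For the PSD cone, $a(X)$ has rank at most one.

**Theorem 3.** *The family (6) is an $(\ell,\varepsilon)$-correction with*
$$\ell=G_2^2/\gamma,\qquad\varepsilon=\gamma\ln(4m+4).$$

Substituting Theorem 2 or 3 into Theorem 1 gives the following, with $L_2=0$ in the semidefinite case.

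**Corollary 1.** *Use (5) or (6) with $\lambda_0=G_1/\rho$, $\gamma=4\eta\lambda_0G_2^2$, and*
$$1/\eta=\max\Big\{L,\ 8\lambda_0L_2,\ \sqrt{T\ln(2m)+T^2/n}\Big\}.$$
*Then Algorithm 1 satisfies Theorem 1(a), and*
$$\mathrm EF(\widetilde x_T)-F(x^*)=O\left(\frac1{\sqrt n}+\sqrt{\frac{\ln(2m)}T}\right),$$
*where the constant depends only on $G_1,G_2,L,L_2$ and $\rho$.*

**Remark 2.** No eigendecomposition of $A(x)$ is needed. The Lanczos method approximates $u(M)$ with $\widetilde O(1+\sqrt{\|M\|_{\rm op}})$ matrix-vector products, where the dependence on precision is polylogarithmic [5]. An error of $\delta$ in each $a_t$ adds at most $2\eta\lambda_0\delta T$ to the bound in Theorem 1(a).

**Remark 3.** For the PSD cone, $\rho$ can be as small as $1/\sqrt m$ [16]. However, A3 is used only to obtain $F(\Pi_{\mathcal K}(X))\le F(X)+\lambda_0g_+(X)$. Since $\|X-\Pi_{\mathcal K}(X)\|_{\rm op}=g_+(X)$, this also holds whenever $\lambda_0$ bounds the nuclear norm of $\nabla F$ on $\mathcal B$.

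### 4.3 Lower Bounds

**Theorem 4.** *(a) Let $g(X)=\lambda_{\max}(-X)$ on symmetric $m\times m$ matrices with the Frobenius norm. Let $r\le m$ be a positive integer with $4r\varepsilon^2<1$. Every deterministic $(\ell,\varepsilon)$-correction has rank at least $r$ at some point. For $g(x)=\max_{j\le m}(-x_j)$, every such correction has at least $r$ nonzero coordinates at some point.*

*(b) Let $g(s,y)=\|y\|_1/\sqrt d-s$ on $\mathbb R\times\mathbb R^d$. This is a maximum of $m=2^d$ linear functions, with $\rho=1$ and $G_2=\sqrt2$. If an $(\ell,\varepsilon)$-correction is always a linear combination of at most $k$ of their gradients, then*
$$\varepsilon\ge\min\Big\{\frac12,\ \frac{\log_2m}{8k\ell}\Big\}.$$

At the accuracy $\varepsilon\asymp T^{-1/2}$, part (a) forces rank $\Omega(\min\{m,T\})$ however large $\ell$ is. Part (b) shows that the product $\ell\varepsilon=O(\ln m)$ given by Theorem 2 for polytopes is optimal.

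The next result shows what can happen without (C3).

**Proposition 1.** *There are absolute constants $c,n_0>0$ with the following property. Let $n\ge n_0$, let $T\ge2n$ be a multiple of $n$, and let $T^{-2/3}\le\eta\le1/20$. There is a problem in dimension $O(T)$, with $O(T)$ linear constraints, $G_1=L=\rho=1$ and $G_2=2$, on which the output of (4) satisfies*
$$F(\widetilde x_T)-F(x^*)\ge c\min\{1,\eta^2T\}$$
*for every sample and every schedule of epochs. This holds for PD with any $\gamma\in[\eta,1/5]$, and for ST with $\lambda_0=2$ and any $\gamma\in(0,1/5]$.*

With the tuning $\eta\asymp T^{-1/2}$ of [13], two passes therefore give constant excess risk. On the same problem, two passes of Algorithm 1 give $O(\sqrt{\ln n/n})$.

## 5 Stability and Risk Analysis

### 5.1 Proof of Theorem 1

**Lemma 1.** *In the setting of Theorem 1(a), the runs can be coupled so that $\mathrm E\|x_t-x_t'\|\le2\eta G_1N_i(t)$ for all $t$.*

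*Proof.* Given the past, couple $a_t$ and $a_t'$ optimally. Each run then has its correct distribution. Let $\xi$ be the example used by the first run at time $t$, and put
$$\delta=x_t-x_t',\qquad e=\nabla f(x_t;\xi)-\nabla f(x_t';\xi),\qquad b=\lambda_0(a_t-a_t').$$
By (3) and (C3), conditionally on the past, $\|e\|^2\le L\langle e,\delta\rangle$ and $\mathrm E\|b\|^2\le\lambda_0\ell\,\mathrm E\langle b,\delta\rangle$. Hence
$$\mathrm E\|\delta-\eta(e+b)\|^2\le\|\delta\|^2-2\eta(1-\eta L)\langle e,\delta\rangle-2\eta(1-\eta\lambda_0\ell)\,\mathrm E\langle b,\delta\rangle\le\|\delta\|^2.$$
If $i_t\ne i$, Jensen's inequality and the nonexpansiveness of $\Pi_{\mathcal B}$ give $\mathrm E\|x_{t+1}-x_{t+1}'\|\le\|\delta\|$. If $i_t=i$, the second run uses a different example, which adds at most $2\eta G_1$. Induction on $t$ completes the proof. $\square$

*Proof of Theorem 1.* Part (a) follows from Lemma 1 by averaging and applying the nonexpansive map $\Pi_{\mathcal K}$.

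For (b), the usual telescoping of $\|x_t-x^*\|^2$ gives
$$\sum_{t=1}^T\langle\nabla f(x_t;\xi_{i_t})+\lambda_0a_t,\ x_t-x^*\rangle\le\frac1{2\eta}+\eta\sum_{t=1}^T\big(G_1^2+\lambda_0^2\|a_t\|^2\big).$$
Taking expectations and using convexity, (C1) and (C2),
$$\frac1T\sum_{t=1}^T\mathrm E\big[f(x_t;\xi_{i_t})+\lambda_0g_+(x_t)\big]-F(x^*)\le\frac1{2\eta T}+\eta(G_1^2+2\lambda_0^2G_2^2)+\lambda_0\varepsilon.\tag{7}$$

Fix the schedule and $t$. Let $x_t'$ come from a run in which $\xi_{i_t}$ is replaced by an independent copy. Then $x_t'$ has the distribution of $x_t$ and is independent of $\xi_{i_t}$. By Lemma 1,
$$\mathrm EF(x_t)=\mathrm Ef(x_t';\xi_{i_t})\le\mathrm Ef(x_t;\xi_{i_t})+2\eta G_1^2N_{i_t}(t).$$
By (1), replacing $f(x_t;\xi_{i_t})$ with $F(x_t)$ in (7) costs at most $\eta G_1^2T/n$. Finally, A3 and convexity give
$$F(\widetilde x_T)\le F(\widehat x_T)+\lambda_0g_+(\widehat x_T)\le\frac1T\sum_{t=1}^T\big[F(x_t)+\lambda_0g_+(x_t)\big].\qquad\square$$

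### 5.2 Proof of Theorem 2

Write $\mathbf e_j$ for the standard basis vectors.

**Lemma 2.** *Let $p,p'$ be positive probability vectors. There is a coupling of $(J,E)\sim p\otimes\mathrm{Exp}(1)$ and $(J',E')\sim p'\otimes\mathrm{Exp}(1)$ such that*
$$\mathrm E\|E\mathbf e_J-E'\mathbf e_{J'}\|_1^2\le2D,\qquad\text{where } D=\sum_j(p_j-p_j')\ln\frac{p_j}{p_j'}.$$

*Proof.* Let $(J,V)$ be uniform on $\Omega=\{(j,v):0<v\le p_j\}$, and put $E=\ln(p_J/V)$. Then $(J,E)$ has the required distribution. Define $\Omega'$, $(J',V')$ and $E'$ from $p'$ in the same way.

Couple the two uniform points maximally. Thus either they coincide, or they lie in $\Omega\setminus\Omega'$ and $\Omega'\setminus\Omega$ respectively. With $\tau_j=\ln(p_j/p_j')$, we claim that
$$\|E\mathbf e_J-E'\mathbf e_{J'}\|_1\le\min\{E,[\tau_J]_+\}+\min\{E',[-\tau_{J'}]_+\}.\tag{8}$$
If the points coincide, then $E-E'=\tau_J$ and both sides equal $|\tau_J|$. Otherwise $E<\tau_J$ and $E'<-\tau_{J'}$, so the right side is $E+E'$. This proves (8).

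For $\tau>0$,
$$\mathrm E\min\{E,\tau\}^2\le\tau\,\mathrm E\min\{E,\tau\}=\tau(1-e^{-\tau}).$$
The first term on the right of (8) therefore has second moment at most $\sum_{\tau_j>0}(p_j-p_j')\tau_j$. The second has second moment at most the same sum over $\tau_j<0$. Now use $(\alpha+\beta)^2\le2\alpha^2+2\beta^2$. $\square$

*Proof of Theorem 2.* Property (C1) follows from $\mathrm E[E^2]=2$. For $y\in\mathcal K$, convexity and $g_j(y)\le0$ give, with $p=p(x)$,
$$\langle\bar a(x),x-y\rangle\ge\sum_jp_jg_j(x)=\gamma\ln\sum_je^{g_j(x)/\gamma}+\gamma\sum_jp_j\ln p_j\ge g_+(x)-\gamma\ln(m+1).$$
This is (C2).

For (C3), let $p'=p(x')$ and
$$b=\sum_jp_j\big(g_j(x')-g_j(x)-\langle\nabla g_j(x),x'-x\rangle\big)\ge0.$$
The quantity $\gamma\ln(p_j/p_j')$ equals $g_j(x)-g_j(x')$ plus a term independent of $j$. Convexity at $x'$ therefore gives
$$\langle\bar a(x)-\bar a(x'),x-x'\rangle\ge\sum_j(p_j-p_j')\big(g_j(x)-g_j(x')\big)+b=\gamma D+b.\tag{9}$$
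Under the coupling of Lemma 2, write
$$a(x)-a(x')=\sum_j(E\mathbf e_J-E'\mathbf e_{J'})_j\nabla g_j(x')+E\big(\nabla g_J(x)-\nabla g_J(x')\big).$$
The first term has second moment at most $2G_2^2D$. By (2), the second has second moment at most $4L_2b$. The Minkowski and Cauchy–Schwarz inequalities yield
$$\mathrm E\|a(x)-a(x')\|^2\le\Big(\sqrt{2G_2^2D}+\sqrt{4L_2b}\Big)^2\le\Big(\frac{2G_2^2}\gamma+4L_2\Big)(\gamma D+b).$$
Together with (9), this proves (C3). $\square$

### 5.3 Proof of Theorem 3

We couple $u(M)$ and $u(M')$ by transporting one Gaussian vector to the other along a flow of symmetric matrices.

**Lemma 3.** *For symmetric matrices $M,M'$ of the same size, there is a coupling of $u\sim u(M)$ and $u'\sim u(M')$ such that*
$$\mathrm E\|u-u'\|^2\le\tfrac14\,\mathrm E\langle uu^\top-u'u'^\top,\ M-M'\rangle.$$

*Proof.* Put $H=M'-M$ and $\Sigma_r=e^{M+rH}$ for $r\in[0,1]$. Dots denote derivatives in $r$. Since $\Sigma_r\succ0$, the equation
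$$B_r\Sigma_r+\Sigma_rB_r=\dot\Sigma_r$$
has a unique solution $B_r$, which is symmetric and continuous in $r$.

Draw $w_0\sim\mathcal N(0,\Sigma_0)$ and solve $\dot w_r=B_rw_r$. The covariance of $w_r$ solves the same linear differential equation as $\Sigma_r$, so $w_r\sim\mathcal N(0,\Sigma_r)$. Consequently $u_r=w_r/\|w_r\|$ has the distribution of $u(M+rH)$, and
$$\dot u_r=(I-u_ru_r^\top)B_ru_r.$$
Our coupling is $(u_0,u_1)$.

Fix $r$ and define a positive semidefinite bilinear form on symmetric matrices by
$$Q(X,Y)=\mathrm E\big\langle(I-u_ru_r^\top)Xu_r,\ (I-u_ru_r^\top)Yu_r\big\rangle.$$
Then
$$\mathrm E\|\dot u_r\|^2=Q(B_r,B_r),\qquad\frac d{dr}\mathrm E[u_r^\top Hu_r]=2Q(H,B_r).\tag{10}$$

Work in an orthonormal eigenbasis of $M+rH$, with eigenvalues $\mu_i$. The derivative of the matrix exponential is $(\dot\Sigma_r)_{ij}=H_{ij}(e^{\mu_i}-e^{\mu_j})/(\mu_i-\mu_j)$, with the quotient read as a limit when $\mu_i=\mu_j$. Hence
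$$(B_r)_{ij}=\kappa_{ij}H_{ij},\qquad\kappa_{ij}=\frac{\tanh((\mu_i-\mu_j)/2)}{\mu_i-\mu_j}\in\big(0,\tfrac12\big],\qquad\kappa_{ii}=\tfrac12.$$

Decompose the symmetric matrices into the subspace of diagonal matrices and the lines spanned by $\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top$, $i<j$. These subspaces are mutually orthogonal for $Q$. Indeed, the distribution of $u_r$ is invariant under changing the sign of any coordinate, so $Q$ is invariant under the corresponding conjugation. For any two of the subspaces, one such conjugation fixes one and negates the other.

Write $H=\sum_cH_c$ in this decomposition. Then $B_r=\sum_c\kappa_cH_c$ with $0<\kappa_c\le\frac12$, and
$$Q(B_r,B_r)=\sum_c\kappa_c^2Q(H_c,H_c)\le\frac12\sum_c\kappa_cQ(H_c,H_c)=\frac12Q(H,B_r).$$
By (10),
$$\mathrm E\|u_1-u_0\|^2\le\int_0^1\mathrm E\|\dot u_r\|^2\,dr\le\frac14\,\mathrm E\big[u_1^\top Hu_1-u_0^\top Hu_0\big].\qquad\square$$

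*Proof of Theorem 3.* We have $\|a(x)\|\le G_2$, which gives (C1).

The argument for (C2) follows [5]. Let $M=\widetilde A(x)/\gamma$ have eigenvalues $\mu_i$. The function $h(t)=\mathrm E\ln\sum_i\omega_i^2e^{t\mu_i}$ is convex, and $\mathrm E\ln\omega_1^2=-1.27\ldots>-\ln4$. Thus
$$\mathrm E[u^\top Mu]=h'(1)\ge h(1)-h(0)\ge\lambda_{\max}(M)-\ln4-\ln(m+1).$$
For $y\in\mathcal K$ we have $\widetilde A(y)\preceq0$, so $\langle a(x),x-y\rangle\ge\gamma\,u^\top Mu$. This gives (C2).

For (C3), apply Lemma 3 with $M'=\widetilde A(x')/\gamma$. For a unit vector $v$ and $V=\widetilde A(v)-\widetilde A(0)$,
$$\langle a(x)-a(x'),v\rangle=(u-u')^\top V(u+u')\le2G_2\|u-u'\|.$$
Therefore
$$\mathrm E\|a(x)-a(x')\|^2\le G_2^2\,\mathrm E\langle uu^\top-u'u'^\top,M-M'\rangle=\frac{G_2^2}\gamma\langle\bar a(x)-\bar a(x'),x-x'\rangle.\qquad\square$$

**Remark 4.** The nuclear norm of $uu^\top-u'u'^\top$ is at most $2\|u-u'\|$. By Lemma 3 and Jensen's inequality, $M\mapsto\mathrm E[u(M)u(M)^\top]$ is therefore 1-Lipschitz from the operator norm to the nuclear norm. This replaces the coefficient $3/2$ in the smoothness bound of [5, Proposition 1] by $1/2$, its value for exact matrix multiplicative weights.

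### 5.4 Proof of Theorem 4

By (C3) and Jensen's inequality, $\bar a$ is $\ell$-Lipschitz. Applying (C3) again gives $W_2(a(x),a(x'))\le\ell\|x-x'\|$.

*Proof of (a).* The map $a=\bar a$ is continuous. Let $C$ be diagonal, with its first $r$ entries equal to $1/(2r)$ and the others zero. Put $\Phi(X)=a(X)+C+\varepsilon X$. Since $X\succeq-g_+(X)I$, property (C2) with $y=0$ gives
$$\langle\Phi(X),X\rangle\ge\tfrac12g_+(X)-\varepsilon+\varepsilon\|X\|^2.$$
This is nonnegative on the unit sphere, so Brouwer's theorem provides $X\in\mathcal B$ with $\Phi(X)=0$. The same inequality shows that $g_+(X)\le2\varepsilon$ at this point. Hence
$$-a(X)=C+\varepsilon X\succeq C-2\varepsilon^2I.$$
The leading $r\times r$ block is positive definite, so $a(X)$ has rank at least $r$. The same argument in the space of diagonal matrices proves the second statement. $\square$

For (b) we use a theorem of Lisini [12]. If $t\mapsto\nu_t$ is a $W_2$-Lipschitz curve of distributions on a Euclidean space, defined on a compact interval, then there is a random absolutely continuous path $\alpha_t$ with $\alpha_t\sim\nu_t$ for all $t$ and
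$$\mathrm E\|\dot\alpha_t\|^2=\lim_{h\to0}W_2^2(\nu_{t+h},\nu_t)/h^2\quad\text{for almost every }t.$$

**Lemma 4.** *In the setting of Theorem 4(b), let $b(y)$ be the $y$-component of $\bar a(0,y)$. Then $\operatorname{div}b\le k\ell$ almost everywhere in the unit ball of $\mathbb R^d$.*

*Proof.* The correction takes values in a finite union of subspaces of dimension at most $k$. Order these subspaces, and let $P_\alpha$ be the orthogonal projector onto the first one that contains $\alpha$.

Apply Lisini's theorem along a chord parallel to the $i$-th coordinate axis. Almost surely, the path stays in the union, because it is continuous and lies there at all rational times. The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Applying this to the component of the path orthogonal to each subspace gives $\dot\alpha_t=P_{\alpha_t}\dot\alpha_t$ for almost every $t$.

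Property (C3) gives $\mathrm E\|\dot\alpha_t\|^2\le\ell\,\partial_ib_i$. Thus, almost everywhere on the chord,
$$(\partial_ib_i)^2=\big(\mathrm E\langle\dot\alpha_t,P_{\alpha_t}\mathbf e_i\rangle\big)^2\le\ell\,\partial_ib_i\cdot\mathrm E\|P_{\alpha_t}\mathbf e_i\|^2.$$
By Fubini's theorem, $\partial_ib_i(y)\le\ell\,\mathrm E\|P_{a(0,y)}\mathbf e_i\|^2$ for almost every $y$. Sum over $i$ and use $\operatorname{tr}P_\alpha\le k$. $\square$

*Proof of (b).* Let $y$ be uniform on the sphere of radius $R\le1$ in $\mathbb R^d$. The divergence theorem and Lemma 4 give $\mathrm E\langle b(y),y\rangle\le R^2k\ell/d$. On the other hand, (C2) applied with the origin gives
$$\mathrm E\langle b(y),y\rangle\ge\frac{\mathrm E\|y\|_1}{\sqrt d}-\varepsilon=\frac{R\,\mathrm E\|\omega\|_1}{\sqrt d\,\mathrm E\|\omega\|_2}-\varepsilon\ge R\sqrt{2/\pi}-\varepsilon\ge\frac{3R}4-\varepsilon.$$
Taking $R=\min\{1,d/(4k\ell)\}$ yields $\varepsilon\ge R/2$. $\square$

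### 5.5 Proof of Proposition 1

The loss records the sample and uses a very small perturbation to determine which constraint is most violated. The constraint steps then write a codeword that the training examples do not penalize. We do not optimize the constants.

**The domain.** Let $q=4^{2000}$. Choose words $c_U\in[q]^T$, one for each $U\subseteq[2n]$, such that any two agree in at most $T/2000$ positions. A greedy choice works, because each word excludes at most $2^Tq^{T-T/2000}=2^{-T}q^T$ words and only $4^n\le2^T$ words are needed.

Write $x=(s,y,z)$, where $s\in\mathbb R$, $z\in\mathbb R^{2n}$, and $y$ is indexed by $[T]\times\{0,\dots,q\}$ in lexicographic order. Set
$$\Delta=\min\{\eta\sqrt T,\tfrac14\},\qquad\theta=\frac\Delta{\eta\sqrt T}\le1,\qquad g(x)=\max_j(-s-\theta y_j).$$
Projection onto the cone $\{g\le0\}$ does not increase norms, so it agrees with $\Pi_{\mathcal K}$ on $\mathcal B$. Increasing $s$ by $g_+(x)$ reaches the cone. Thus A2 and A3 hold with $G_2=2$ and $\rho=1$.

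**The loss.** Let $\xi$ be uniform on $[2n]$, and define
$$v_U=T^{-1/2}\sum_{t=1}^T\mathbf e_{(t,c_U(t))},\qquad \mathcal C_\xi=\{y:\langle v_U,y\rangle\le\Delta/1000\text{ for all }U\not\ni\xi\}.$$
Put $j(t,U)=(t,0)$ for $t\le n+1$, and $j(t,U)=(t,c_U(t))$ otherwise.

Let $\nu=1/T$. A *memory state* is a vector $z=\eta\nu\sum_{r=1}^\tau(1-\eta\nu)^{\tau-r}\mathbf e_{\zeta_r}$ with $0\le\tau\le T-1$ and $\zeta_r\in[2n]$. There are finitely many such states. Each determines $\tau$ through its coordinate sum and $U=\{\zeta_1,\dots,\zeta_\tau\}$ through its support. We can therefore choose a compactly supported $C^\infty$ function $\psi(y,z)$ that equals $y_{j(\tau+2,U)}$ whenever $\|y\|\le2$ and $z$ is near a memory state with $\tau\le T-2$. Define
$$f(x;\xi)=\frac s{10}+\frac14\operatorname{dist}(y,\mathcal C_\xi)^2+\frac\nu2\big(\|y\|^2+\|z-\mathbf e_\xi\|^2\big)+\mu\psi(y,z).$$
Here $0<\mu\le\theta\nu/2000$ is small enough that $\mu\psi$, its gradient and its Hessian all have norm at most $\nu$. For $T\ge10$, A1 holds with $G_1=L=1$.

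**Lemma 5.** *Let $s_1=0$ and $s_{t+1}=s_t+\eta(\lambda_t-\frac1{10})$. Suppose the multiplier rule receives the constraint values $-s_t+\delta_t$, where $0\le\delta_t\le\mu$. Under either rule in Proposition 1, $|s_t|\le\frac12$ and $0\le\lambda_t\le2$ for all $t\le T$.*

*Proof.* For ST, $\lambda_t\ge1$ when $s_t\le0$, and $\lambda_t\le2/(1+e^3)<\frac1{10}$ when $s_t\ge\frac32\gamma+\mu$. Hence $-\eta/10\le s_t\le\frac32\gamma+\mu+2\eta\le\frac12$.

For PD, put $(\alpha,\beta)=(s+\frac\gamma{10},\lambda-\frac1{10})$ and use the norm $(\alpha^2+\gamma\alpha\beta+\beta^2)^{1/2}$, whose initial value is $\frac1{10}$. Before the positive part is taken, the update is
$$(\alpha,\beta)\mapsto\big(\alpha+\eta\beta,\ (1-\gamma\eta)\beta-\eta\alpha\big)+(0,\eta\delta_t).$$
The linear part multiplies the squared norm by $1-\gamma\eta+\eta^2\le1$. The last term adds at most $\mu$ to the norm. While the norm is at most $0.11$, we have $|\alpha|,|\beta|\le0.12$, so raising $\beta$ to $-\frac1{10}$ cannot increase the norm. Since $T\mu\le0.01$, induction keeps the norm at most $0.11$, which implies both bounds. $\square$

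**The trajectory.** Let $U$ now be the set of values in $S$, and let $j_t=j(t,U)$. We claim that $s_t$ follows the recursion of Lemma 5, that $z_t$ is the memory state of the first $t-1$ examples used, and that $y_t$ is supported on $j_1,\dots,j_t$ with
$$y_{t,j_t}=-\eta\mu\mathbf 1_{t\ge2},\qquad y_{t,j_r}=(1-\eta\nu)^{t-1-r}\big(\theta\eta\lambda_r-(1-\eta\nu)\eta\mu\mathbf 1_{r\ge2}\big)\quad(r<t).\tag{11}$$
This holds at $t=1$. Suppose it holds at some $t<T$.

- The selected constraint is $j_t$. For $t=1$ this is the tie-breaking rule. For $t\ge2$, coordinate $j_t$ is the unique smallest one. Also, $0\le g(x_t)+s_t\le\mu$.
- Each coordinate of $y_t$ has magnitude at most $2\theta\eta$, so $\langle v_{U'},y_t\rangle\le\Delta/1000$ for all $U'\ne U$. Thus $y_t\in\mathcal C_\xi$ for every $\xi\in U$, and the distance term has zero gradient.
- The function $\psi$ has gradient zero in $z$ and gradient $\mathbf e_{j_{t+1}}$ in $y$. This uses the fact that all of $U$ has been seen once $t-1\ge n$.

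The next point, before $\Pi_{\mathcal B}$ is applied, therefore has the claimed form. It satisfies $|s|\le\frac12$, $\|y\|\le2\Delta\le\frac12$ and $\|z\|\le\eta$, so $\Pi_{\mathcal B}$ leaves it unchanged. This proves the claim.

**The risk.** For $t>3T/4$ and large $n$, the bound $\eta T\ge T^{1/3}$ gives
$$\eta\sum_{r=n+2}^{t-1}\lambda_r=\frac{\eta(t-n-2)}{10}+s_t-s_{n+2}\ge\frac{\eta T}{50}.$$
Moreover, $(1-\eta\nu)^T\ge\frac12$ and $\eta\mu\sqrt T\le\Delta/2000$. By (11), $\langle v_U,y_t\rangle\ge\Delta/100-\Delta/2000$ for these $t$, and $\langle v_U,y_t\rangle\ge-\Delta/2000$ for all $t$. Hence $\langle v_U,\widehat y_T\rangle\ge\Delta/500$.

The final projection adds a nonnegative combination of the vectors $(1,\theta\mathbf e_j,0)$, so the same bound holds for $\widetilde y_T$. A fresh $\xi$ lies outside $U$ with probability at least $\frac12$, and then $\operatorname{dist}(\widetilde y_T,\mathcal C_\xi)\ge\Delta/1000$. Feasibility gives $\widetilde s_T\ge-\theta\min_j\widetilde y_{T,j}\ge-1/\sqrt T$. Since $F(x^*)\le F(0)\le\frac32\nu$,
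$$F(\widetilde x_T)-F(x^*)\ge\frac{\Delta^2}{8\cdot10^6}-\frac1{10\sqrt T}-\frac5{2T}.$$
As $\Delta^2\ge\min\{T^{-1/3},\frac1{16}\}$, the first term dominates for large $n$. $\square$

## 6 Conclusions

For smooth convex losses, SGD can drop its intermediate projections and keep their stability when the domain is given by finitely many smooth convex constraints or by a linear matrix inequality. One constraint gradient or one rank-one matrix per iteration is enough, provided it is suitably randomized. Both constructions use the structure of $g$, so they do not cover a constraint function available only as a black box. Theorem 4 concerns corrections in the sense of Definition 3. Whether a one-projection method that is stable for a different reason can avoid the factor $\ln m$ at the same cost remains open.
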